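\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\ft}{\mathfrak{t}}
\newcommand{\fs}{\mathfrak{s}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\z}{\boldsymbol{z}}
\newcommand{\eps}{\varepsilon}
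\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\real}{Re}
\DeclareMathOperator{\spec}{spec}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title[A curvature threshold for the inverse power method]{A Sharp Curvature Threshold for the Inverse Power Method for TE Modes in Lossless Photonic Crystals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the inverse power method on operator level for the TE mode of a two-dimensional photonic crystal with one simply connected $C^1$ inclusion per cell, made of a lossless Drude--Lorentz material. For the TM mode, Altmann and Froidevaux obtained a convergent subsequence from every starting function, although the linearized problem lacks compactness. Whether this extends to the TE mode depends on the essential norm $\rho$ of a weighted Hankel matrix built from the curvature of the interface. If $\rho$ is below an explicit material constant, then the whole sequence converges geometrically in the energy norm from every nonzero starting function. If $\rho$ is above this constant, then there are starting functions whose iterates tend weakly to zero. Consequently, the method converges for all such materials and all starting functions exactly if the curvature lies in the little Zygmund class. For cubic spline interfaces both cases occur, and $\rho$ equals the largest jump of the derivative of the curvature divided by $3\pi$.
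\end{abstract}

\maketitle

{\tiny{\bf Key words.} nonlinear eigenvalue problem, photonic crystals, inverse power method, surface plasmons, Hankel operators}\\
\indent
{\tiny{\bf AMS subject classifications.} {\bf 65N25}, {\bf 65J10}, {\bf 35P30}, {\bf 47B35}}

\section{Introduction}
Eigenvalue problems whose coefficients depend on the eigenvalue arise whenever waves travel through a dispersive medium. A standard instance is the band structure of a photonic crystal with metallic or polaritonic inclusions. In two dimensions, one has to solve two scalar problems, known as the transverse magnetic (TM) and the transverse electric (TE) mode. For a lossless Drude--Lorentz permittivity both are rational in the squared frequency~$\lambda$. Auxiliary unknowns turn such problems into linear Hermitian ones, cf.~\cite{SuB11,EngLT17}.

The price of this linearization is a loss of compactness, so that the convergence theory for compact operators~\cite{EriSL95} no longer applies. Altmann and Froidevaux~\cite[Th.~4.9]{AltF19} showed for the TM mode that a subsequence of the inverse power iterates nevertheless converges in $L^2$. Their result allows every starting function and puts no condition on the shape of the inclusion. They include the TE mode only for frequency-independent materials. Here we determine how far their theorem extends to the dispersive TE mode. \medskip

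By the spectral theorem, this is a question about the side from which the spectrum accumulates. Accumulation from below is harmless, whereas accumulation from above produces starting functions for which the iteration fails. In the TM case, eigenvalues accumulate at the poles of the permittivity only from below~\cite{EngLT17}. In the TE case, one also has to examine the {\em surface plasmon frequencies}, at which the permittivities of the two materials are opposite.

Two extreme geometries are well studied. Corners create intervals of essential spectrum around these frequencies, see~\cite{HazP20} for polygonal Drude cavities. For $C^\infty$ curves, the interior and exterior Dirichlet-to-Neumann maps differ by a smoothing operator, and the term of order zero in the equation takes over, cf.~\cite{Ngu16,CacPP19}. One then expects accumulation from below, as for a flat interface. For $C^{k,\alpha}$ curves, the eigenvalues of the Neumann--Poincar\'e operator, which describe static plasmons, are $o(j^{-k+1-\alpha+\delta})$ for every $\delta>0$~\cite{FukKM23}. Since the term of order zero shifts the $j$th plasmon by about $j^{-2}$, this suggests a transition near $C^3$. Decay rates, however, give neither the required operator inequality nor a converse. We are not aware of an earlier result that locates the transition. \medskip

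In the first part of this paper, we attach to every $C^1$ Jordan curve $\Gamma$ a number $\rho(\Gamma)\in[0,\infty]$, given explicitly by the Fourier coefficients of its curvature $\kappa$. We prove that it is the best constant with which the difference of the exterior and interior Dirichlet energies of a piecewise harmonic function is bounded by its squared $L^2$-norm, up to finitely many dimensions. It is finite exactly if $\kappa$ lies in the Zygmund class, and zero exactly if $\kappa$ lies in the little Zygmund class.

In the second part, we consider one inclusion per cell, bounded by such a curve. Let $\alpha_1$ be the permittivity of the background and $\sigma_1$ the smallest squared surface plasmon frequency. The main result, Theorem~\ref{thm:main}, states that the iteration converges geometrically from every nonzero starting function if $\rho(\Gamma)<\alpha_1\sigma_1$, and that it tends weakly to zero from certain exceptional starting functions if $\rho(\Gamma)>\alpha_1\sigma_1$. The case of equality is not decided. If $\kappa$ is continuous and piecewise $C^1$, as for a cubic spline, then the transition takes place at
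\[
  \max |\text{jump of } \kappa'| = 3\pi\,\alpha_1\sigma_1 .
\]
Thus, the result of~\cite{AltF19} extends in a stronger form to all $C^3$ inclusions, but it fails for some $C^{2,1}$ inclusions arbitrarily close to a disk. \medskip

Section~\ref{sect:prelim} contains the model, its linearization, and the iteration. The number $\rho(\Gamma)$ is studied in Section~\ref{sect:interface}, and the main result follows in Section~\ref{sect:power}. In Section~\ref{sect:examples} we evaluate the criterion for three types of inclusions.

\section{Preliminaries}\label{sect:prelim}
For a Hermitian form $\fs$ we write $\fs(u):=\fs(u,u)$. Its {\em index} is the supremum of the dimensions of subspaces on which it is positive definite. A closed subspace of finite codimension is called {\em cofinite}. For a bounded form on a Hilbert space, the index is the rank of the positive spectral projection. Hence, it is finite if and only if $\fs\le0$ on a cofinite subspace, and it is constant along norm-continuous paths of invertible forms. The letter $C$ denotes generic constants.

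\subsection{General setting}
We work under two assumptions throughout.

\begin{assumption}[Geometry]\label{ass:geo}
The periodicity cell is $\Omega=(0,1)^2$ and the interface $\Gamma\subset\Omega$ is a regular Jordan curve of class $C^1$. Its interior is $\Omega_2$, and $\Omega_1:=\Omega\setminus\overline{\Omega_2}$.
\end{assumption}

\begin{assumption}[Permittivity]\label{ass:mat}
The permittivity equals a constant $\alpha_1>0$ in $\Omega_1$ and
\[
  \eps_2(\lambda)=\alpha_2+\sum_{\ell=1}^L\frac{\xi_\ell^2}{\eta_\ell^2-\lambda}
\]
in $\Omega_2$, where $L\ge1$, $\alpha_2>0$, $\xi_\ell^2>0$, and $0\le\eta_1^2<\dots<\eta_L^2$.
\end{assumption}

The function $\eps_2$ increases strictly between its poles. It thus has $L$ zeros $\zeta_\ell$ and takes the value $-\alpha_1$ at $L$ points $\sigma_\ell$, the squared surface plasmon frequencies. These satisfy
\[
  \eta_1^2<\sigma_1<\zeta_1<\eta_2^2<\dots<\eta_L^2<\sigma_L<\zeta_L .
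\]
Partial fractions give, with $b_\ell:=\eps_2'(\zeta_\ell)^{-1/2}$,
\begin{equation}\label{eq:partial}
  \frac1{\eps_2(\lambda)}=\frac1{\alpha_2}-\sum_{\ell=1}^L\frac{b_\ell^2}{\zeta_\ell-\lambda}.
\end{equation}

We fix a wave vector $\mathbf k\in\R^2$ and set $V:=e^{i\mathbf k\cdot x}H^1_{\rm per}(\Omega)$, which turns the shifted gradient of~\cite{AltF19} into the ordinary one. By $(\cdot\,,\cdot)$ we denote $L^2$ inner products, and $\|\cdot\|$ is the norm of $L^2(\Omega)$. Removing finitely many Fourier modes shows that, for every $\epsilon>0$,
\begin{equation}\label{eq:small}
  \|u\|\le\epsilon\,\|\nabla u\|\quad\text{on a cofinite subspace of }V.
\end{equation}
Let $d_i(u,v):=\int_{\Omega_i}\nabla u\cdot\overline{\nabla v}\dd x$ and $\theta(\lambda):=\alpha_1/\eps_2(\lambda)$. The weak form of the TE problem $-\nabla\cdot\eps^{-1}\nabla u=\lambda u$ asks for $\lambda$ and $u\in V\setminus\{0\}$ with
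\begin{equation}\label{eq:evp}
  \ft_\lambda(u,v):=d_1(u,v)+\theta(\lambda)\,d_2(u,v)-\alpha_1\lambda\,(u,v)=0
  \qquad\text{for all }v\in V.
\end{equation}
At the poles $\zeta_\ell$ of $\theta$ we read~\eqref{eq:evp} in the limit sense, i.e., $u$ and $v$ are constant in $\Omega_2$ and the second term is omitted. Between these poles, $\theta(\lambda)$ and $\ft_\lambda(u)$, $u\ne0$, decrease strictly.

\subsection{Linearization}
We apply the construction of~\cite[Sect.~4]{AltF19} to~\eqref{eq:partial}, cf.~also~\cite{HazP20}. The space $X:=\nabla H^1(\Omega_2)$ is closed in $L^2(\Omega_2)^2$, and $Du:=\nabla u|_{\Omega_2}$ maps $V$ onto $X$. Set $\V:=V\times X^L$ and $\cH:=L^2(\Omega)\times X^L$. For $\z=[u;x_1;\dots;x_L]$ and $\z'=[v;y_1;\dots;y_L]$ in $\V$ define
\[
  \fa(\z,\z'):=\frac{d_1(u,v)}{\alpha_1}+\frac{d_2(u,v)}{\alpha_2}
  +\sum_{\ell=1}^L\big[\zeta_\ell(x_\ell,y_\ell)-b_\ell(x_\ell,Dv)-b_\ell(Du,y_\ell)\big].
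\]

\begin{lemma}\label{lem:lin}
For every $\beta>0$ the form $\fa+\beta(\cdot\,,\cdot)_\cH$ is coercive on $\V$, so that $\fa$ defines a self-adjoint operator $A\ge0$ in $\cH$. A real $\lambda\notin\{\zeta_1,\dots,\zeta_L\}$ belongs to $\spec A$ if and only if $\ft_\lambda$ is not invertible as a map from $V$ to $V^*$. The first component of every eigenvector of $A$ is nonzero and solves~\eqref{eq:evp}.
\end{lemma}
\begin{proof}
Completing squares in $\fa$ and using~\eqref{eq:partial}, we get
\[
  \fa(\z)=\frac{d_1(u)+\theta(0)\,d_2(u)}{\alpha_1}+\sum_{\ell=1}^L\zeta_\ell\,\big\|x_\ell-b_\ell\zeta_\ell^{-1}Du\big\|_X^2 ,
\]
where $\theta(0)\ge0$. This implies the coercivity. Eliminating the $x_\ell$ from $\fa-\lambda(\cdot\,,\cdot)_\cH$ leaves the Schur complement $\ft_\lambda/\alpha_1$, which gives the second claim. An eigenvector satisfies $(\zeta_\ell-\lambda)x_\ell=b_\ell Du$, and its first row then yields~\eqref{eq:evp}, also for $\lambda=\zeta_\ell$. If $u=0$, then at most one $x_\ell$ is nonzero. By the first row it is orthogonal to $DV=X$ and hence vanishes too.
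\end{proof}

As in the TM case, all assumptions of~\cite[Sect.~2.1]{AltF19} hold except for the compactness of $\V\hookrightarrow\cH$.

\subsection{Inverse power method}
Fix $\beta>0$ and $\z^0\in\V\setminus\{0\}$. The iteration of~\cite{AltF19} reads
\begin{equation}\label{eq:iter}
  (A+\beta)\,\z^j=\mu^{j-1}\tilde\z^{j-1},\qquad
  \tilde\z^j:=\z^j/\|\z^j\|_\cH,\qquad \mu^j:=\fa(\tilde\z^j)+\beta .
\end{equation}
The first component of $\z^j$ is denoted by $u^j$. We record a standard consequence of the spectral theorem.

\begin{lemma}\label{lem:iter}
Let $m_j$ be the spectral measure of $\tilde\z^j$ and $\lambda^\star:=\min\supp m_0$. Then $\mu^j-\beta\to\lambda^\star$ and $\|\z^j\|_\cH\to1$. Moreover:
\begin{enumerate}
\item[(i)] If $\lambda^\star$ is isolated in $\supp m_0$, then $\z^j$ converges in $\V$ to an eigenvector for $\lambda^\star$. Both $\z^j$ and $\mu^j$ converge geometrically.
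\item[(ii)] If $m_0(\{\lambda^\star\})=0$, then $\z^j\rightharpoonup0$ in $\V$.
\end{enumerate}
\end{lemma}
\begin{proof}
The vector $\tilde\z^j$ is a positive multiple of $(A+\beta)^{-j}\z^0$. Thus, $m_j$ is the probability measure proportional to $(\lambda+\beta)^{-2j}m_0$. For $\delta>0$ and $j\ge1$ this gives
\begin{equation}\label{eq:tail}
  \int_{[\lambda^\star+\delta,\infty)}(\lambda+\beta)\dd m_j
  \le\frac{(\lambda^\star+\delta+\beta)^{1-2j}}{(\lambda^\star+\delta/2+\beta)^{-2j}\,m_0([\lambda^\star,\lambda^\star+\delta/2])},
\end{equation}
which decays geometrically in $j$. The limits of
\[
  \mu^j=\int(\lambda+\beta)\dd m_j,\qquad
  \|\z^{j+1}\|_\cH^2=(\mu^j)^2\int(\lambda+\beta)^{-2}\dd m_j
\]
follow. In case~(i) and for small $\delta$, the left-hand side of~\eqref{eq:tail} is the squared energy norm of the part of $\tilde\z^j$ orthogonal to $\ker(A-\lambda^\star)$. The remaining part is a positive multiple of a fixed eigenvector, which proves~(i). In case~(ii), \eqref{eq:tail} yields for every $\z'\in\cH$ that
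\[
  \limsup_{j\to\infty}|(\tilde\z^j,\z')_\cH|\le\|\mathbf 1_{(\lambda^\star,\lambda^\star+\delta)}(A)\z'\|_\cH .
\]
The right-hand side tends to zero with $\delta$. Since $\z^j$ is bounded in $\V$, this proves~(ii).
\end{proof}

\section{The Energy Imbalance at the Interface}\label{sect:interface}
Let $V_i$ consist of the functions in $V$ that vanish outside $\Omega_i$. Then $V_1\oplus V_2$ is the kernel of the trace on $\Gamma$. We denote its orthogonal complement with respect to $d_1+d_2$ by $V_\Gamma$. The elements of $V_\Gamma$ are harmonic away from $\Gamma$, and the trace maps $V_\Gamma$ isomorphically onto $H^{1/2}(\Gamma)$. The decomposition
\[
  V=V_1\oplus V_2\oplus V_\Gamma
\]
is orthogonal for both $d_1$ and $d_2$. At a surface plasmon frequency we have
\[
  \ft_{\sigma_\ell}(u)=q(u)-\alpha_1\sigma_\ell\|u\|^2,\qquad q:=d_1-d_2 .
\]
In this section we compare $q$ with the $L^2$-norm on $V_\Gamma$.

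\subsection{A weighted Hankel matrix}
\begin{definition}\label{def:rho}
Let $\Gamma$ be of class $C^{1,1}$ with length $2\pi R$ and curvature $\kappa\in L^\infty$, considered as a function of arc length. For $m,n\ge1$ set
\[
  \bH_{mn}:=\frac4R\,\frac{(mn)^{3/2}}{(m+n)^2}\,\hat\kappa_{m+n},\qquad
  \hat\kappa_j:=\frac1{2\pi R}\int_0^{2\pi R}\kappa(s)\,e^{-ijs/R}\dd s .
\]
With the operator norm on $\ell^2$, we define
\[
  \rho(\Gamma):=\lim_{N\to\infty}\big\|(\bH_{mn})_{m,n\ge N}\big\|\in[0,\infty].
\]
If $\Gamma$ is not of class $C^{1,1}$, then we set $\rho(\Gamma):=\infty$.
\end{definition}

The norms in this limit decrease in $N$. All rows and columns of $\bH$ are square summable. Hence, $\rho(\Gamma)$ is finite exactly if $\bH$ is bounded, and it then equals the essential norm of $\bH$. It scales like length$^{-2}$, as does the quotient $q(h)/\|h\|^2$.

\begin{theorem}\label{thm:interface}
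Given Assumption~\ref{ass:geo}, let $c>0$.
\begin{enumerate}
\item[(i)] If $c>\rho(\Gamma)$, then $|q(h)|\le c\,\|h\|^2$ on a cofinite subspace of $V_\Gamma$.
\item[(ii)] If $c<\rho(\Gamma)$, then $q-c\,\|\cdot\|^2$ has infinite index on $V_\Gamma$.
\end{enumerate}
\end{theorem}

The proof occupies Sections~\ref{sect:bounded} and~\ref{sect:unbounded}. We first compute $\rho(\Gamma)$. We say that $\Gamma$ has {\em Zygmund curvature} if it is of class $C^2$ and
\[
  \sup_s|\kappa(s+\tau)-2\kappa(s)+\kappa(s-\tau)|=O(\tau)\qquad\text{as }\tau\downarrow0,
\]
and {\em little Zygmund curvature} if this holds with $o(\tau)$. The first class contains all $C^{2,1}$ curves and the second all $C^3$ curves.

\begin{lemma}\label{lem:values}
{\rm(i)} The number $\rho(\Gamma)$ is finite if and only if $\Gamma$ has Zygmund curvature, and zero if and only if $\Gamma$ has little Zygmund curvature.

{\rm(ii)} If $\kappa$ is continuous and piecewise $C^1$, and $\kappa'$ has the finitely many jumps $J_r$ at distinct points $s_r$, then $\rho(\Gamma)=\frac1{3\pi}\max_r|J_r|$.
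\end{lemma}
\begin{proof}
We may assume that $\Gamma$ is $C^{1,1}$ and $R=1$. We use the following result on generalized Hankel matrices~\cite[Ch.~6.8]{Pel03}. For $a,b>0$, the matrix $((1+m)^a(1+n)^b\varphi_{m+n})_{m,n\ge0}$ is bounded on $\ell^2$ if and only if $\sum_{j\ge0}\varphi_je^{ijs}$ lies in the H\"older--Zygmund class of order $a+b$. It is compact if and only if this function lies in the corresponding little class. Take $a=b=3/2$ and $\varphi_j=\hat\kappa_{j+2}/(j+2)^2$. Since $\kappa$ is real and the Riesz projection preserves these classes, (i) follows.

For~(ii), we subtract from $\kappa$ the piecewise quadratic function with Fourier coefficients $-\sum_rJ_re^{-ijs_r}/(2\pi j^2)$, $j\neq0$. The remainder is $C^1$ and contributes a compact matrix. Thus, modulo compact operators,
\[
  \bH=-\frac2\pi\sum_rJ_r\bB_r,\qquad \bB_r:=\bU(s_r)\,\bM\,\bU(s_r),
\]
where $\bU(\tau):=\diag(e^{-in\tau})$ and $\bM_{mn}:=(mn)^{3/2}(m+n)^{-4}$. As $m\to\infty$,
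\[
  m^{1/2}\sum_{n\ge1}\bM_{mn}\,n^{-1/2}=\frac1m\sum_{n\ge1}\frac{n/m}{(1+n/m)^4}
  \ \to\ \int_0^\infty\frac{t\dd t}{(1+t)^4}=\frac16 .
\]
By the Schur test, $\bM$ is bounded with essential norm at most $1/6$. For fixed $N$, the same Riemann sums show that the Rayleigh quotient of $(n^{-1/2})_{N\le n\le N'}$ tends to $1/6$ as $N'\to\infty$. Hence, the essential norm equals $1/6$.

It remains to see that different jumps do not interact, a principle familiar from Hankel operators with piecewise continuous symbols~\cite{Pow78}. Let $\tau\notin2\pi\mathbb Z$ and $m\le n$. The sequence
\[
  l\mapsto\bM_{ml}\bM_{ln}=(mn)^{3/2}\,l^3(m+l)^{-4}(n+l)^{-4}
\]
is unimodal, since its logarithm is concave in $\log l$, and it is bounded by $m^{1/2}n^{-5/2}$. Summation by parts gives $|(\bM\bU(\tau)\bM)_{mn}|\le Cm^{1/2}n^{-5/2}$. Thus, the symmetric matrix $\bM\bU(\tau)\bM$ is Hilbert--Schmidt, and $\bB_r^*\bB_{r'}$ and $\bB_r\bB_{r'}^*$ are compact for $r\ne r'$. In the Calkin algebra, $\bH^*\bH$ is therefore the sum of the mutually orthogonal positive elements $\frac4{\pi^2}J_r^2\bB_r^*\bB_r$. Its norm is the largest of their norms, so $\rho(\Gamma)=\frac2\pi\cdot\frac16\max_r|J_r|$.
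\end{proof}

\subsection{Interfaces with bounded curvature}\label{sect:bounded}
In this subsection, $\Gamma$ is of class $C^{1,1}$. We rescale the crystal such that $R=1$ and let $\gamma\colon\T=\R/2\pi\mathbb Z\to\C$ be the counterclockwise arc length parametrization. We write $\gamma'=e^{i\vartheta}$, so that $\vartheta'=\kappa$, and denote the norm of $H^a=H^a(\T)$ by $\|\cdot\|_a$. With $\delta$ the distance of $s$ and $t$ in $\T$, we consider kernels that satisfy, away from the diagonal,
\begin{equation}\label{eq:kernel}
  |\partial_s^i\partial_t^j\,k(s,t)|\le C\delta^{\nu-i-j}\qquad\text{for } 0\le i\le I,\ 0\le j\le2 .
\end{equation}
If this holds with $I=2$, then we write $k=O_\nu$. By the product rule, $O_\nu O_{\nu'}=O_{\nu+\nu'}$.

\begin{lemma}\label{lem:kernel}
A kernel satisfying~\eqref{eq:kernel} with $\nu\ge0$ defines a bounded operator from $H^{-b}$ to $H^a$ whenever $0\le a\le I$, $0\le b\le2$, and $a+b<\nu+1$.
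\end{lemma}
\begin{proof}
Split the kernel by a smooth dyadic partition of unity in $s-t$. By the Schur test, the piece supported in $\delta\approx2^{-l}$ has norm at most $C2^{-l(\nu+1-a-b)}$ for integers $a\le I$ and $b\le2$. Interpolation extends this bound to real $a$ and $b$, and the sum over $l$ converges.
\end{proof}

We call a kernel {\em $I$-regular} if the derivatives in~\eqref{eq:kernel} exist weakly on all of $\T^2$ and are bounded. Such a kernel maps $H^{-2}$ to $H^I$.

\begin{lemma}\label{lem:chord}
Let $\langle f\rangle:=\frac1{s-t}\int_t^sf$. Near the diagonal,
\[
  \log\Big|\frac{\gamma(s)-\gamma(t)}{s-t}\Big|=O_2,\qquad
  \arg\frac{\gamma(s)-\gamma(t)}{s-t}=\langle\vartheta\rangle+O_3 .
\]
\end{lemma}
\begin{proof}
Fix $(s_0,t_0)$ with small $\delta=|s_0-t_0|>0$ and consider $|s-s_0|,|t-t_0|\le\delta/4$. All constants below are independent of $(s_0,t_0)$. If $|f|\le C\delta^\nu$ and $|f'|\le C\delta^{\nu-1}$ within distance $2\delta$ of $t_0$, then $\int_t^sf=O_{\nu+1}$, because the mixed derivatives of this integral vanish. Hence, $\langle f\rangle=O_\nu$. With $\varphi:=\vartheta-\vartheta(t_0)$ we obtain
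\[
  \langle\varphi\rangle=O_1,\qquad\langle\cos\varphi\rangle=1+O_2,\qquad\langle\sin\varphi\rangle=\langle\varphi\rangle+O_3 .
\]
The difference quotient of $\gamma$ equals $e^{i\vartheta(t_0)}(\langle\cos\varphi\rangle+i\langle\sin\varphi\rangle)$. Its squared modulus is thus $1+O_2$, and its argument is
\[
  \vartheta(t_0)+\arctan\big(\langle\varphi\rangle+O_3\big)=\langle\vartheta\rangle+O_3. \qedhere
\]
\end{proof}

We parametrize $V_\Gamma$ by single layer potentials, see~\cite{McL00} for their standard properties. Let $G$ be the quasi-periodic Green's function of $-\Delta$. If $V$ contains the constants, then we take the one with zero mean. For $\phi\in H^{-1/2}$ with zero mean, the function
\[
  h=\int_\T G(\,\cdot-\gamma(t))\,\phi(t)\dd t
\]
satisfies $(\nabla h,\nabla v)=(\phi,v\circ\gamma)$ for all $v\in V$. Hence, $\phi\mapsto h$ is an isomorphism onto a cofinite subspace of $V_\Gamma$.

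\begin{lemma}\label{lem:expansion}
Let $\phi=\sum_{n\ne0}\phi_ne_n$ be a finite sum, where $e_n:=e^{ins}/\sqrt{2\pi}$. Set $y_n:=\phi_n/(2|n|^{3/2})$ and $y^\pm:=(y_{\pm n})_{n\ge1}$. Then
\[
  \Big|\,\|h\|^2-\|y\|_{\ell^2}^2\Big|+\Big|\,q(h)-2\real\,(\bH y^-,y^+)_{\ell^2}\Big|
  \le C\sum_{n\ne0}|n|^{-1/2}|y_n|^2 .
\]
\end{lemma}
\begin{proof}
The sum on the right is equivalent to $\|\phi\|_{-7/4}^2$. Let $G_2$ be the kernel of the squared Green's operator, so that $-\Delta G_2=G$. By elliptic regularity,
\[
  G(x)=-\tfrac1{2\pi}\log|x|+g(x),\qquad G_2(x)=\tfrac1{8\pi}|x|^2\log|x|+g_2(x),
\]
with $g$ and $g_2$ smooth on $\Omega-\Omega$. Evaluated at $\gamma(s)-\gamma(t)$, these two functions give $2$-regular kernels.

{\em The $L^2$-norm.} The form $\|h\|^2$ has the kernel $G_2(\gamma(s)-\gamma(t))$. Apply Lemma~\ref{lem:chord} to $\Gamma$ and to the unit circle. Since $\log|s-t|=O_{-1}$, this kernel differs from $\frac1{8\pi}|e^{is}-e^{it}|^2\log|e^{is}-e^{it}|$ by an $O_3$ kernel and a $2$-regular one. By Lemma~\ref{lem:kernel}, the difference maps $H^{-7/4}$ to $H^{7/4}$. The kernel $\log|e^{is}-e^{it}|$ has the multiplier $-\pi/|n|$, and $|e^{is}-e^{it}|^2=2-2\cos(s-t)$. The circle kernel thus has the multiplier
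\[
  \frac18\Big(\frac1{|n-1|}-\frac2{|n|}+\frac1{|n+1|}\Big)=\frac1{4|n|(n^2-1)},\qquad|n|\ge2 .
\]
This proves the estimate for $\|h\|^2$.

{\em The form $q$.} Let $S$ and $K$ have the kernels $G(\gamma(s)-\gamma(t))$ and $\mathbf n(s)\cdot\nabla G(\gamma(s)-\gamma(t))$, where $\mathbf n$ is the outer normal of $\Omega_2$. The interior and exterior normal derivatives of $h$ are $(K\pm\frac12)\phi$. By Green's formula,
\[
  q(h)=-2\,(K\phi,S\phi).
\]
As before, Lemmata~\ref{lem:kernel} and~\ref{lem:chord} give $S=S_0+E_0$ with $S_0e_n=e_n/(2|n|)$ and a bounded operator $E_0\colon H^{-7/4}\to H^1$.

Let $\Psi$ be periodic with $\Psi''=\kappa-1$. Then, up to a constant,
\[
  \langle\vartheta\rangle=\frac{s+t}2+\frac{\Psi(s)-\Psi(t)}{s-t}.
\]
Let $\Theta$ be the operator with the Lipschitz kernel $\frac12\cot\frac{s-t}2\,(\Psi(s)-\Psi(t))$. By the Cauchy--Riemann equations, the logarithmic part of $G$ contributes $-\frac1{2\pi}\partial_s\arg(\gamma(s)-\gamma(t))$ to the kernel of $K$. The function $\frac12\cot\frac\tau2-\frac1\tau$ is smooth near zero. Hence, Lemma~\ref{lem:chord} yields
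\[
  K=-\tfrac1{2\pi}\,\partial_s\Theta+E_1,
\]
where the kernel of $E_1$ is the sum of a $1$-regular kernel and one that satisfies~\eqref{eq:kernel} with $\nu=2$ and $I=1$. Thus, $E_1\colon H^{-7/4}\to H^1$ is bounded.

We have $\Theta=\pi(\Psi\,\mathcal C-\mathcal C\,\Psi)$ with the conjugation operator $\mathcal Ce_n=-i\operatorname{sgn}(n)e_n$. If $\psi$ contains only frequencies $|n|\ge N$, then $\Theta\psi$ does not change when a trigonometric polynomial of degree less than $N$ is subtracted from $\Psi$. As $\Psi''$ is bounded, Jackson's theorem gives $\|\Theta\psi\|_0\le CN^{-2}\|\psi\|_0$. Summing over dyadic frequency blocks, we get $\|\Theta\phi\|_0\le C\|\phi\|_{-7/4}$. Altogether,
\[
  \Big|q(h)-\tfrac1\pi(\partial_s\Theta\phi,S_0\phi)\Big|
  \le C\|\Theta\phi\|_0\|E_0\phi\|_1+C\|E_1\phi\|_1\|S\phi\|_{-1}\le C\|\phi\|_{-7/4}^2 .
\]
Finally, $(\partial_s\Theta e_n,e_m)=\pi m\,\hat\Psi_{m-n}(\operatorname{sgn}n-\operatorname{sgn}m)$ and $\hat\Psi_j=-\hat\kappa_j/j^2$ for $j\neq0$. Therefore,
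\[
  \tfrac1\pi(\partial_s\Theta\phi,S_0\phi)=\sum_{mn<0}\frac{\hat\kappa_{m-n}}{(m-n)^2}\,\phi_n\overline{\phi_m}
  =2\real\,(\bH y^-,y^+)_{\ell^2}. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:interface} for $C^{1,1}$ curves]
If $\phi_n=0$ for $|n|<N$, then the error in Lemma~\ref{lem:expansion} is at most $CN^{-1/2}\|y\|_{\ell^2}^2$. The corresponding potentials are dense in a cofinite subspace of $V_\Gamma$. Taking $N$ large proves~(i).

For~(ii), choose $c<c'<c''<\rho(\Gamma)$ and let $\mathfrak h$ be the Hermitian form with $\mathfrak h(y)=2\real(\bH y^-,y^+)_{\ell^2}$. By Definition~\ref{def:rho}, there are unit vectors $y^{(1)},y^{(2)},\dots$ with disjoint finite supports and $\mathfrak h(y^{(i)})\ge c''$. The rows and columns of $\bH$ are square summable, so $\mathfrak h(y^{(i)},y^{(j)})\to0$ for fixed $i$ and $j\to\infty$. After passing to a subsequence,
\[
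  \sum_{i\ne j}|\mathfrak h(y^{(i)},y^{(j)})|\le c''-c'.
\]
Then $\mathfrak h(y)\ge c'\|y\|_{\ell^2}^2$ on the span of these vectors. If we omit finitely many of them, then Lemma~\ref{lem:expansion} gives $q(h)>c\|h\|^2$ for all $y\ne0$ in the span of the others.
\end{proof}

\subsection{Interfaces without bounded curvature}\label{sect:unbounded}
The next lemma completes the proof of Theorem~\ref{thm:interface}. It builds on the classical link between the two Dirichlet energies and the Grunsky form of a conformal map~\cite{BerS51,Sch81}.

\begin{lemma}\label{lem:rigid}
Let $\Gamma$ be of class $C^1$ and let $c>0$. If $q(h)\le c\|h\|^2$ on a cofinite subspace $Y\subset V_\Gamma$, then $\Gamma$ is of class $C^{1,1}$.
\end{lemma}
\begin{proof}
{\em Step 1: Removing the periodicity.} For $f\in H^{1/2}(\Gamma)$, let $h_f\in V_\Gamma$ have trace $f$. Let $f^\sharp$ be the harmonic extension of $f$ to $\C\setminus\Gamma$ with finite Dirichlet integral, and set
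\[
  q_0(f):=\int_{\C\setminus\overline{\Omega_2}}|\nabla f^\sharp|^2\dd x-\int_{\Omega_2}|\nabla f^\sharp|^2\dd x .
\]
Choose $\chi\in C_c^\infty(\Omega)$ with $0\le\chi\le1$ and $\chi=1$ near $\overline{\Omega_2}$. The Dirichlet principle with the competitor $\chi h_f$, together with interior estimates for harmonic functions on $\supp\nabla\chi$, gives $q_0(f)\le q(h_f)+C\|h_f\|^2$. Further, $h_f-\chi f^\sharp$ lies in $V_1$. Its Laplacian in $\Omega_1$ is $-\Delta(\chi f^\sharp)$, whose $L^2$-norm is at most $C\|f^\sharp\|$. Thus, $\|h_f\|\le C\|f^\sharp\|$ and
\begin{equation}\label{eq:free}
  q_0(f)\le C\|f^\sharp\|^2\qquad\text{whenever }h_f\in Y.
\end{equation}

{\em Step 2: The Grunsky form.} Let $\Phi$ map $\{|w|>1\}$ conformally onto $\C\setminus\overline{\Omega_2}$ with $\Phi(\infty)=\infty$. Fix $\delta_0\in(0,\frac12)$ such that $\Phi$ maps $\{1<|w|<1+2\delta_0\}$ into $\Omega_1$. Let $\cR$ be the linear span of the functions
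\[
  F_a(x):=\frac{\Phi'(a)}{x-\Phi(a)},\qquad1<|a|<1+\delta_0,
\]
equipped with the norm $\|F^\sharp\|$. For $F=\sum_ic_iF_{a_i}$ we write $F\circ\Phi=P+Q$ with $P(w):=\sum_ic_i/(w-a_i)$. Then $P=\sum_{n\ge0}P_nw^n$ near the closed unit disk and $Q=\sum_{n\ge1}Q_nw^{-n}$ for $|w|>1$. Moreover,
\begin{equation}\label{eq:ext}
  F^\sharp=F\ \text{ in }\Omega_2,\qquad F^\sharp(\Phi(w))=P(1/\overline w)+Q(w)\ \text{ for }|w|>1 .
\end{equation}
Define the bilinear form $\cG(F,\tilde F):=\sum_{n\ge1}n\,Q_n\tilde P_n$ on $\cR$. Expanding $1/(w-a)$ gives $\cG(F,F_a)=Q'(a)$. In particular,
\[
  \cG(F_{a'},F_a)=\frac1{(a-a')^2}-\frac{\Phi'(a)\Phi'(a')}{(\Phi(a)-\Phi(a'))^2},\qquad
  \cG(F_a,F_a)=-\frac16\,\mathcal S_\Phi(a),
\]
where $\mathcal S_\Phi$ is the Schwarzian derivative. Hence, $\cG$ is symmetric. By~\eqref{eq:ext}, $Q'(a)=\partial_w(F^\sharp\circ\Phi)(a)$, which is bounded by $C_a\|F^\sharp\|$. Thus, $\cG$ is separately continuous on $\cR$.

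Green's formula gives the area identity $\int_{\Omega_2}|F'|^2\dd x=\pi\sum_nn(|P_n|^2-|Q_n|^2)$. The exterior Dirichlet integral is conformally invariant and can be read off from the Fourier coefficients on $|w|=1$. This yields
\[
  q_0(F+\overline F)=4\pi\sum_{n\ge1}n\big(|P_n+\overline{Q_n}|^2-|P_n|^2+|Q_n|^2\big)\ge8\pi\real\cG(F,F).
\]
The functions $F$ with $h_F\in Y$ and $h_{\overline F}\in Y$ form a complex subspace $\cR_0\subset\cR$ of finite codimension. Multiplying $F$ by a unimodular constant and using~\eqref{eq:free}, we obtain $|\cG(F,F)|\le C\|F^\sharp\|^2$ on $\cR_0$. By polarization, $\cG$ is bounded on $\cR_0\times\cR_0$.

Separate continuity extends this bound, one variable at a time, to the closure of $\cR_0$ in $\cR$. The closure has a finite-dimensional complement with a bounded projection. All terms involving this complement are bounded, again by separate continuity. Thus, $\cG$ is bounded on $\cR\times\cR$, and
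\begin{equation}\label{eq:schwarz}
  |\mathcal S_\Phi(a)|\le C\,\|F_a^\sharp\|^2\qquad\text{for }1<|a|<1+\delta_0 .
\end{equation}

{\em Step 3: Growth of the Schwarzian.} Since $\Gamma$ is $C^1$, Lindel\"of's theorem shows that $\arg\Phi'$ is continuous up to $|w|=1$, see~\cite[Th.~3.2]{Pom92}. Hence, $(|w|-1)\,\Phi''/\Phi'\to0$ uniformly as $|w|\to1$. By radial integration,
\begin{equation}\label{eq:lindelof}
  C^{-1}(|w|-1)^{1/6}\le|\Phi'(w)|\le C(|w|-1)^{-1/6}
\end{equation}
on the bounded set $W:=\Phi^{-1}(\Omega_1)$.

Put $\delta:=|a|-1$ and let $B$ be the disk with center $\Phi(a)$ and radius $\delta|\Phi'(a)|/8$. We apply Koebe's one-quarter and growth theorems to $\Phi$ on $\{|w-a|<\delta\}$. They show that the concentric disk $2B$ lies in $\Omega_1$ and that $B$ contains the image of $\{|w-a|<\delta/10\}$. As $|F_a^\sharp|^2$ is subharmonic in $2B$, its integral over $B$ is at most its integral over $2B\setminus B$. From~\eqref{eq:ext} and $|1-a\overline w|\ge|w-a|$ we get
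\[
  |F_a^\sharp(\Phi(w))|\le|F_a(\Phi(w))|+C/|w-a|\qquad\text{for }w\in W .
\]
Consequently,
\[
  \|F_a^\sharp\|^2\le C\int_{\Omega\setminus B}|F_a|^2
  +C\int_{W\cap\{|w-a|\ge\delta/10\}}\frac{|\Phi'(w)|^2}{|w-a|^2},
\]
both integrals being taken with respect to area. By~\eqref{eq:lindelof}, the first is at most $C\delta^{-1/3}\log(1/\delta)$. In the second, each dyadic ring $|w-a|\approx\tau$ contributes at most $C\tau^{-1/3}$, for a total of $C\delta^{-1/3}$. With~\eqref{eq:schwarz} we conclude that $|\mathcal S_\Phi(a)|\le C\delta^{-1/2}$.

{\em Step 4: Regularity.} The function $\Phi'$ has no zeros in the simply connected set $\{|w|>1\}\cup\{\infty\}$. Thus, $\psi:=(\Phi')^{-1/2}$ is well-defined, and it solves $\psi''=-\frac12\mathcal S_\Phi\psi$. Step~3 gives $|\psi''(w)|\le C(|w|-1)^{-7/12}$, which is integrable along radii. Hence, $\psi'$ is bounded and $\psi$ is Lipschitz up to the unit circle. It has no zero there, because $|\psi(w)|\ge C^{-1}(|w|-1)^{1/12}$ by~\eqref{eq:lindelof}. So $\Phi'=\psi^{-2}$ is Lipschitz and nonzero on the unit circle, i.e., $\Gamma$ is of class $C^{1,1}$.
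\end{proof}

\section{The Inverse Power Method for the TE Mode}\label{sect:power}
We now translate Theorem~\ref{thm:interface} into statements on the spectrum and then on the iteration.

\subsection{The spectrum below the threshold}
\begin{lemma}\label{lem:below}
If $\rho(\Gamma)<\alpha_1\sigma_1$, then for every $\lambda_0\ge0$ there is $\delta>0$ with $(\lambda_0,\lambda_0+\delta)\cap\spec A=\emptyset$.
\end{lemma}
\begin{proof}
Choose $\lambda_1>\lambda_0$ such that $\Lambda:=(\lambda_0,\lambda_1]$ contains none of the points $\eta_\ell^2$, $\sigma_\ell$, $\zeta_\ell$. Fix $c$ with $\rho(\Gamma)<c<\alpha_1\sigma_1$ and let $Y\subset V_\Gamma$ be the subspace of Theorem~\ref{thm:interface}(i). We construct closed subspaces $V_\pm$ with cofinite direct sum such that, for each $\lambda\in\Lambda$, the form $\pm\ft_\lambda$ is coercive on $V_\pm$. For $V_+$ it suffices to check $\lambda=\lambda_1$. There are three cases.

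If $\theta>0$ on $\Lambda$, then we take $V_-=\{0\}$ and obtain $V_+$ from~\eqref{eq:small}.

If $-1<\theta<0$ on $\Lambda$, then we take $V_-=V_2$. For $u=w+h\in V_1\oplus Y$ and $\theta=\theta(\lambda_1)$ we have
\[
  \ft_{\lambda_1}(u)=\|\nabla w\|^2+\tfrac{1+\theta}2\|\nabla h\|^2+\tfrac{1-\theta}2\,q(h)-\alpha_1\lambda_1\|u\|^2 .
\]
Since $q(h)\ge-c\|h\|^2$, estimate~\eqref{eq:small} for $w$ and $h$ gives coercivity on a cofinite subspace $V_+$ of $V_1\oplus Y$.

If $\theta<-1$ on $\Lambda$, then $\lambda_0\ge\sigma_1$. By~\eqref{eq:small}, $\ft_{\lambda_1}$ is coercive on a cofinite subspace $V_+$ of $V_1$. For $u=w+h\in V_2\oplus Y$, Young's inequality gives $c\|h\|^2\le\alpha_1\sigma_1\|u\|^2+C\|w\|^2$. Let $V_-$ consist of those $u$ for which $w$ lies in a cofinite subspace of $V_2$ on which $C\|w\|^2\le\|\nabla w\|^2$. On $V_-$ we then have
\[
  d_1(u)-d_2(u)=q(h)-\|\nabla w\|^2\le\alpha_1\sigma_1\|u\|^2
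\]
and thus
\[
  -\ft_\lambda(u)\ge(|\theta(\lambda)|-1)\,d_2(u)+\alpha_1(\lambda-\sigma_1)\|u\|^2 .
\]
By the first of these inequalities, the right-hand side of the second also controls $d_1(u)$. Hence, $-\ft_\lambda$ is coercive on $V_-$.

In all cases, $\ft_\lambda$ is invertible on $V_+\oplus V_-$ by the Lax--Milgram lemma, because
\[
  \real\ft_\lambda(u_++u_-,u_+-u_-)=\ft_\lambda(u_+)-\ft_\lambda(u_-).
\]
Let $V_0$ be a finite-dimensional complement of $V_+\oplus V_-$. Then $\ft_\lambda$ is invertible on $V$ exactly if its Schur complement $\fs_\lambda$ on $V_0$ is. The latter is the saddle value
\[
  \fs_\lambda(v)=\min_{u_+\in V_+}\,\max_{u_-\in V_-}\ft_\lambda(v+u_++u_-).
\]
Let $v\ne0$ and let $(u_+,u_-)$ and $(u_+',u_-')$ be the saddle points for $\lambda<\lambda'$ in $\Lambda$. Then
\[
  \fs_{\lambda'}(v)\le\ft_{\lambda'}(v+u_++u_-')<\ft_\lambda(v+u_++u_-')\le\fs_\lambda(v).
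\]
So each ordered eigenvalue of $\fs_\lambda$ decreases strictly and vanishes at most once. By Lemma~\ref{lem:lin}, $\Lambda$ contains at most $\dim V_0$ points of $\spec A$.
\end{proof}

\subsection{The spectrum above the threshold}
We need an estimate by local reflections, as used in the T-coercivity method~\cite{BonCC12}.

\begin{lemma}\label{lem:reflect}
For every $\theta_0>1$ we have $d_1\le\theta_0\,d_2$ on a cofinite subspace of $V_\Gamma$.
\end{lemma}
\begin{proof}
Given $\epsilon>0$, cover $\Gamma$ by finitely many open subsets of $\Omega$ in which it is, after a rotation, a graph $x_2=\varphi_i(x_1)$ with $|\varphi_i'|\le\epsilon$. We choose these sets invariant under $\tau_i(x):=(x_1,2\varphi_i(x_1)-x_2)$. The map $\tau_i$ exchanges the two materials, preserves area, and has a Jacobian matrix of norm at most $1+2\epsilon$. Take smooth real $\chi_i$ with compact support in these sets such that $\sum_i\chi_i^2\le1$, with equality on $\Gamma$.

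For $h\in V_\Gamma$ set $v:=h$ in $\Omega_2$ and $v:=\sum_i\chi_i\cdot((\chi_ih)\circ\tau_i)$ in $\Omega_1$. Then $v-h\in V_1$, and the Cauchy--Schwarz inequality gives
\[
  d_1(h)^{1/2}\le d_1(v)^{1/2}\le(1+2\epsilon)\,d_2(h)^{1/2}+C\|h\|.
\]
We choose $\epsilon$ small and absorb the last term by~\eqref{eq:small}.
\end{proof}

\begin{lemma}\label{lem:above}
If $\rho(\Gamma)>\alpha_1\sigma_\ell$, then $\spec A$ accumulates at $\sigma_\ell$ from above.
\end{lemma}
\begin{proof}
Write $\sigma=\sigma_\ell$. Fix any $\lambda_1\in(\sigma,\zeta_\ell)$ and $c$ with $\alpha_1\sigma<c<\rho(\Gamma)$. By Young's inequality, there is $C_0\ge\alpha_1\lambda_1$ with
\[
  \alpha_1\sigma\|h+w\|^2\le c\|h\|^2+C_0\|w\|^2\qquad\text{for all }h,w\in V.
\]
Let $V_+$ be a cofinite subspace of $V_1$ on which $2C_0\|w\|^2\le\|\nabla w\|^2$, and write $V_1=V_+\oplus V_0$. For $\lambda\in[\sigma,\lambda_1]$, the form $\ft_\lambda$ is coercive on $V_+$. Its Schur complement
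\[
  \fs_\lambda(v):=\min_{w\in V_+}\ft_\lambda(v+w),\qquad v\in V_0\oplus V_2\oplus V_\Gamma,
\]
is norm-continuous in $\lambda$ and invertible exactly if $\ft_\lambda$ is.

For $h\in V_\Gamma$ and $w\in V_+$ we have
\[
  \ft_\sigma(h+w)=q(h)+\|\nabla w\|^2-\alpha_1\sigma\|h+w\|^2\ge q(h)-c\|h\|^2 .
\]
By Theorem~\ref{thm:interface}(ii), $\fs_\sigma$ has infinite index. By continuity, the index of $\fs_\lambda$ tends to infinity as $\lambda\downarrow\sigma$. On the other hand, for $w\in V_2$ and $h\in V_\Gamma$,
\[
  \fs_{\lambda_1}(w+h)\le\ft_{\lambda_1}(w+h)\le d_1(h)-|\theta(\lambda_1)|\,d_2(h).
\]
Since $|\theta(\lambda_1)|>1$, Lemma~\ref{lem:reflect} shows that $\fs_{\lambda_1}$ has finite index. The index is therefore not constant on $(\sigma,\lambda_1]$, and $\fs_\lambda$ fails to be invertible somewhere in this interval. Lemma~\ref{lem:lin} completes the proof.
\end{proof}

\subsection{Convergence and failure of the inverse power method}
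We can now state the main result.

\begin{theorem}\label{thm:main}
Given Assumptions~\ref{ass:geo} and~\ref{ass:mat}, consider the iteration~\eqref{eq:iter} for any wave vector $\mathbf k$ and any shift $\beta>0$.
\begin{enumerate}
\item[(i)] Let $\rho(\Gamma)<\alpha_1\sigma_1$. Then for every $\z^0\in\V\setminus\{0\}$ there are an eigenpair $(\z^\star,\lambda^\star)$ of $A$ and constants $C>0$, $r\in(0,1)$ with
\[
  \|\z^j-\z^\star\|_\V+|\mu^j-\beta-\lambda^\star|\le Cr^j .
\]
In particular, $u^j$ converges in $V$ to an eigenfunction of~\eqref{eq:evp}.
\item[(ii)] Let $\rho(\Gamma)>\alpha_1\sigma_1$ and let $\delta_j\to0$ be any sequence of positive numbers. Then there is $\z^0\in\V\setminus\{0\}$ such that
\[
  \z^j\rightharpoonup0\ \text{ in }\V,\qquad\|u^j\|\to0,\qquad\liminf_{j\to\infty}\|\nabla u^j\|>0 .
\]
In particular, no subsequence of $u^j$ converges in $L^2(\Omega)$ to an eigenfunction. Further, $\mu^j-\beta\to\sigma_1$, but $\mu^j-\beta-\sigma_1\ge\delta_j$ for all large $j$.
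\end{enumerate}
\end{theorem}
\begin{proof}
In case~(i), Lemma~\ref{lem:below} shows that $\min\supp m_0$ is isolated in $\supp m_0$. The claim follows from Lemmata~\ref{lem:iter}(i) and~\ref{lem:lin}.

In case~(ii), Lemma~\ref{lem:above} provides intervals $I_n=[l_n,r_n]$ with $r_{n+1}<l_n$ and $l_n\downarrow\sigma_1$, together with unit vectors $\z_n$ in the range of $\mathbf 1_{I_n}(A)$. Choose $j_1<j_2<\dots$ such that $\delta_j\le(l_n-\sigma_1)/2$ for $j\ge j_n$. Let $c_1=1$ and choose $c_2,c_3,\ldots>0$ so small that
\[
  \sum_{i>n}c_i^2\le\Big(\frac{\sigma_1+\beta}{r_1+\beta}\Big)^{2j_{n+1}}\qquad\text{for all }n\ge1 .
\]
The vector $\z^0:=\sum_nc_n\z_n$ has bounded spectral support and thus lies in $\V$. It satisfies $\min\supp m_0=\sigma_1$ and $m_0(\{\sigma_1\})=0$. Lemma~\ref{lem:iter} gives $\mu^j-\beta\to\sigma_1$ and $\z^j\rightharpoonup0$. Since $V$ is compactly embedded in $L^2(\Omega)$, we get $\|u^j\|\to0$.

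It follows that $\sum_\ell\|x_\ell^j\|_X^2\to1$, while $\fa(\z^j)\to\sigma_1$. If $\nabla u^j$ tended to zero along a subsequence, then the definition of $\fa$ would imply $\sigma_1\ge\zeta_1$, which is false.

Finally, let $j_n\le j<j_{n+1}$. The choice of the $c_i$ gives $m_j(\bigcup_{i>n}I_i)\le m_j(I_1)$. Thus, at least half of the mass of $m_j$ lies in $[l_n,\infty)$, and $\mu^j-\beta-\sigma_1\ge(l_n-\sigma_1)/2\ge\delta_j$.
\end{proof}

We call the method {\em globally convergent} if the conclusion of~(i) holds. A {\em material} is a choice of the parameters in Assumption~\ref{ass:mat}.

\begin{corollary}\label{cor:main}
Let $\Gamma$ satisfy Assumption~\ref{ass:geo}.
\begin{enumerate}
\item[(i)] The method is globally convergent for every material if and only if $\Gamma$ has little Zygmund curvature.
\item[(ii)] It is globally convergent for some material if and only if $\Gamma$ has Zygmund curvature.
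\item[(iii)] Let $\kappa$ be continuous and piecewise $C^1$, and let $J$ be the largest modulus of a jump of $\kappa'$. Then the method is globally convergent if $J<3\pi\alpha_1\sigma_1$, and it is not if $J>3\pi\alpha_1\sigma_1$.
\end{enumerate}
\end{corollary}
\begin{proof}
Multiplying all $\xi_\ell^2$ and $\eta_\ell^2$ by a positive number multiplies $\sigma_1$ by the same number. Hence, $\alpha_1\sigma_1$ attains every positive value. Now combine Theorem~\ref{thm:main} with Lemma~\ref{lem:values}.
\end{proof}

\begin{remark}
The starting functions in Theorem~\ref{thm:main}(ii) are exceptional, since they are orthogonal to the spectral subspace of $[0,\sigma_1]$. Their existence reflects a property of the crystal and not of the chosen linearization. Below the threshold, the spectrum of~\eqref{eq:evp} for fixed $\mathbf k$ has a gap immediately above $\sigma_1$. Above the threshold there is no such gap, for any $\mathbf k$.
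\end{remark}

\begin{remark}
The weak compactness argument of~\cite[Th.~4.9]{AltF19} does not by itself exclude the limit zero. For the TM mode with distinct positive poles, this limit is excluded by Lemma~\ref{lem:iter}(i) and the one-sided accumulation of the eigenvalues~\cite{EngLT17}. Theorem~\ref{thm:main}(ii) shows that it does occur for the TE mode.
\end{remark}

\section{Examples}\label{sect:examples}
All inclusions below are centered in the unit square, and the conclusions hold for every $\mathbf k$ and every $\beta>0$.

\begin{example}[Smooth inclusions]
For disks, ellipses, and all other $C^3$ curves we have $\rho(\Gamma)=0$. The method is globally convergent for every material.
\end{example}

\begin{example}[Rounded corners]
Consider a square whose corners are replaced by quarter circles. The interface is $C^{1,1}$ but its curvature jumps, so $\rho(\Gamma)=\infty$. The method is not globally convergent for any material.
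\end{example}

\begin{example}[Perturbed disks]
We take the parameters of~\cite[Sect.~6.2]{AltF19}, namely $\alpha_1=1$, $\alpha_2=2$, and
\[
  \xi_1^2=98.6960,\qquad\xi_2^2=197.3921,\qquad\eta_1^2=55.2698,\qquad\eta_2^2=63.1655 .
\]
The equation $\eps_2(\lambda)=-1$ reduces to a quadratic one and gives $\sigma_1\approx57.77$. We perturb the disk of radius $r_0=0.3$ used there to the curve given in polar coordinates by
\[
  r(\varphi)=r_0\big(1+\tau N^{-3}|\sin N\varphi|^3\big),
\]
with an integer $N\ge2$ and $0<\tau\le5$. This curve is $C^{2,1}$ and piecewise analytic. At the zeros of $\sin N\varphi$ we have $r=r_0$ and $r'=r''=0$, while $r'''$ jumps by $12\tau r_0$. The formula $\kappa=(r^2+2r'^2-rr'')(r^2+r'^2)^{-3/2}$ then gives $J=12\tau/r_0^2$, so that
\[
  \rho(\Gamma)=\frac{4\tau}{\pi r_0^2}.
\]
Independently of $N$, the threshold is $\tau=\pi r_0^2\sigma_1/4\approx4.08$. The method is globally convergent for $\tau=4$ and not for $\tau=5$. As $N\to\infty$, both families become strictly convex and converge to the circle in $C^{2,\alpha}$ for every $\alpha<1$.
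\end{example}

\section{Conclusion}
We have determined how far the convergence of the inverse power method from every starting function carries over from the TM to the TE mode of a lossless Drude--Lorentz crystal with one simply connected $C^1$ inclusion per cell. It carries over, with geometric convergence of the whole sequence in the energy norm, if $\rho(\Gamma)<\alpha_1\sigma_1$. If $\rho(\Gamma)>\alpha_1\sigma_1$, then even the convergence of a subsequence in $L^2$ to an eigenfunction can fail. The borderline case $\rho(\Gamma)=\alpha_1\sigma_1$ and general Lipschitz interfaces are not covered by this analysis.

\begin{thebibliography}{BonCC12}

\bibitem[AltF19]{AltF19}
R.~Altmann and M.~Froidevaux.
PDE eigenvalue iterations with applications in two-dimensional photonic crystals.
arXiv:1905.01066, 2019.

\bibitem[BerS51]{BerS51}
S.~Bergman and M.~Schiffer.
Kernel functions and conformal mapping.
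{\em Compositio Math.}, 8:205--249, 1951.

\bibitem[BonCC12]{BonCC12}
A.-S. Bonnet-Ben~Dhia, L.~Chesnel, and P.~Ciarlet, Jr.
T-coercivity for scalar interface problems between dielectrics and metamaterials.
{\em ESAIM Math. Model. Numer. Anal.}, 46:1363--1387, 2012.

\bibitem[CacPP19]{CacPP19}
C.~Cacciapuoti, K.~Pankrashkin, and A.~Posilicano.
Self-adjoint indefinite Laplacians.
{\em J. Anal. Math.}, 139:155--177, 2019. arXiv:1611.00696.

\bibitem[EngLT17]{EngLT17}
C.~Engstr\"om, H.~Langer, and C.~Tretter.
Rational eigenvalue problems and applications to photonic crystals.
{\em J. Math. Anal. Appl.}, 445:240--279, 2017. arXiv:1507.06381.

\bibitem[EriSL95]{EriSL95}
M.~A. Erickson, R.~S. Smith, and A.~J. Laub.
Power methods for calculating eigenvalues and eigenvectors of spectral operators on Hilbert spaces.
{\em Internat. J. Control}, 62:1117--1128, 1995.

\bibitem[FukKM23]{FukKM23}
S.~Fukushima, H.~Kang, and Y.~Miyanishi.
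Decay rate of the eigenvalues of the Neumann--Poincar\'e operator.
arXiv:2304.04772, 2023.

\bibitem[HazP20]{HazP20}
C.~Hazard and S.~Paolantoni.
Spectral analysis of polygonal cavities containing a negative-index material.
{\em Ann. H. Lebesgue}, 3:1161--1193, 2020.

\bibitem[McL00]{McL00}
W.~McLean.
{\em Strongly Elliptic Systems and Boundary Integral Equations}.
Cambridge University Press, 2000.

\bibitem[Ngu16]{Ngu16}
H.-M. Nguyen.
Limiting absorption principle and well-posedness for the Helmholtz equation with sign changing coefficients.
{\em J. Math. Pures Appl.}, 106:342--374, 2016.

\bibitem[Pel03]{Pel03}
V.~V. Peller.
{\em Hankel Operators and Their Applications}.
Springer, New York, 2003.

\bibitem[Pom92]{Pom92}
Ch. Pommerenke.
{\em Boundary Behaviour of Conformal Maps}.
Springer, Berlin, 1992.

\bibitem[Pow78]{Pow78}
S.~C. Power.
The essential spectrum of a Hankel operator with piecewise continuous symbol.
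{\em Michigan Math. J.}, 25:117--121, 1978.

\bibitem[Sch81]{Sch81}
M.~Schiffer.
Fredholm eigenvalues and Grunsky matrices.
{\em Ann. Polon. Math.}, 39:149--164, 1981.

\bibitem[SuB11]{SuB11}
Y.~Su and Z.~Bai.
Solving rational eigenvalue problems via linearization.
{\em SIAM J. Matrix Anal. Appl.}, 32:201--216, 2011.

\end{thebibliography}
\end{document}
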